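\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\clco}{\overline{\operatorname{co}}\,}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\lf}{\underline{f}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A characterization of continuity for the adjusted normal cone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Castellani and Giuli proved that the adjusted normal cone operator of a lower semicontinuous quasiconvex function on a Banach space has a global norm-to-weak$^*$ upper semicontinuous compact base, provided that suitable sublevel sets have interior points. Their assumptions are sufficient but not necessary. We give a necessary and sufficient condition, valid for every quasiconvex function on every normed space. When it holds, the base can be cut out by a locally Lipschitz field of hyperplanes, and it is then minimal among upper semicontinuous maps with nonempty compact convex values. For lower semicontinuous quasiconvex functions on Banach spaces we also characterize the existence of a possibly nonconvex base, which allows sublevel sets with empty interior. As an application, we solve quasioptimization problems with discontinuous objective.
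\end{abstract}

\begin{keyword}
Adjusted sublevel set \sep Normal operator \sep Minimal cusco \sep Quasioptimization
\end{keyword}

\end{frontmatter}

\section{Introduction}

The continuity of the normal cones to the sublevel sets of a quasiconvex function $f$ was investigated in \cite{BoCr90}. Adjusted sublevel sets and their normal operator $N^a$ come from \cite{AuHa05}, where upper semicontinuous bases of $N^a$ were constructed locally. Further continuity properties can be found in \cite{AlHaSh18,BiHaPi22}. A global base was obtained in \cite{AuCo13} for Euclidean spaces, by normalization, and by Castellani and Giuli \cite{CaGi24} for Banach spaces, by a partition of unity. The latter construction was adapted to mid-point continuous preference maps in \cite[Proposition 4.4]{SuVa24}. These constructions rest on sufficient conditions, and we know of no earlier description of the functions for which a global base exists.

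The main aim of this paper is to give such a description. Theorem \ref{th:main} assumes neither the lower semicontinuity of $f$ nor the completeness of the space. It shows that a global base exists exactly when two conditions hold: an interiority condition, weaker than the one in \cite{CaGi24} for the functions considered there, and a tangency condition at the points where $f$ is not lower semicontinuous. The theorem also strengthens the conclusion of \cite{CaGi24}, since the base is a hyperplane section and is minimal. If either condition fails, $N^a\setminus\{0\}$ has no bounded upper semicontinuous submap with nonempty compact convex values at all. Next, Theorem \ref{th:thick} determines how far interiority can be relaxed when the base is not required to be convex. The paper ends with an existence result for quasioptimization problems.

We close the introduction with notation and some standard facts. Throughout, $X$ is a real normed space with its norm topology, and its dual $X^*$ carries the weak$^*$ topology unless we say otherwise. The closed unit balls are $B$ and $B^*$. For a set $Z$, we put $\cone Z=\{tz:t\ge0,\ z\in Z\}$ and we write $\clco Z$ for its closed convex hull. For $Z\subseteq X$ and $x\in X$, let
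$$N(Z,x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0,\ \forall y\in Z\}.$$
The distance from the empty set is $+\infty$. The support function of a nonempty compact set $Q\subseteq X$ is $\sigma_Q(x^*)=\max_{q\in Q}\langle x^*,q\rangle$.

A \emph{compact base} of a cone in $X^*$ is a nonempty compact convex set $A$ such that $0\notin A$ and the cone equals $\cone A$. A cone with a compact base is closed. Given $D\subseteq X$, a map $\Phi:D\rightrightarrows B^*$ is an \emph{usco} if it is norm-to-weak$^*$ upper semicontinuous with nonempty compact values, and a \emph{cusco} if its values are also convex. A cusco is \emph{minimal} if its graph contains the graph of no other cusco defined on $D$. We freely use the following facts \cite[Chapters 6 and 17]{AlBo06}.
\begin{itemize}
\item A map $\Phi:D\rightrightarrows B^*$ with nonempty values is an usco if and only if its graph is closed in $D\times B^*$. In this case $x\mapsto\clco\Phi(x)$ is a cusco.
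\item The duality pairing is jointly continuous on $B^*\times X$. Hence $\sigma_Q$ is continuous on $B^*$ for every nonempty compact $Q\subseteq X$.
\end{itemize}

A convex set $Z\subseteq X$ is \emph{solid} if $\inte Z\ne\emptyset$. We call it \emph{thick} if $\inte(Z+Q)\ne\emptyset$ for some compact convex set $Q$. In a Banach space, the closed thick sets are the closed convex compactly epi-Lipschitzian sets, that is, those with a closed affine hull of finite codimension and nonempty relative interior \cite{BoLuMo00}. This description is not needed in our proofs.

\section{The result}

Consider $f:X\to\R\cup\{+\infty\}$ and put $D=X\setminus\argmin f$. For $\lambda\in[-\infty,+\infty]$, let
$$S_\lambda=\{y:f(y)\le\lambda\},\qquad S^<_\lambda=\{y:f(y)<\lambda\},\qquad d_\lambda(y)=\dist(y,S^<_\lambda).$$
The function $d_\lambda$ is either $1$-Lipschitz or identically $+\infty$. If $f$ is quasiconvex, that is, if all the sets $S_\lambda$ are convex, then $d_\lambda$ is convex. In this notation, the adjusted sublevel set and the normal operator of \cite{AuHa05} are
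$$S^a_f(x)=\{y\in S_{f(x)}:d_{f(x)}(y)\le d_{f(x)}(x)\},\qquad N^a(x)=N(S^a_f(x),x).$$
The set $S^a_f(x)$ contains $x$, $S^<_{f(x)}$ and $\argmin f$. Comparing first the values of $f$ and then, if they agree, the distances, we get
\begin{equation}\label{eq:total}
y\in S^a_f(z)\quad\mbox{or}\quad z\in S^a_f(y),\qquad\forall y,z\in X.
\end{equation}
The result we improve is the following.

\begin{Theorem}[Theorem 3 in \cite{CaGi24}]\label{th:CG}
Let $X$ be a Banach space and let $f$ be proper, quasiconvex and lower semicontinuous. If every $x\in D$ admits $\lambda<f(x)$ with $S_\lambda$ solid, then some cusco $A:D\rightrightarrows B^*$ gives a compact base $A(x)$ of $N^a(x)$ at each $x\in D$.
\end{Theorem}

To dispense with lower semicontinuity, we perform the adjustment at the level
$$\lf(x)=\sup_{r>0}\ \inf_{z\in x+rB}f(z)$$
of the lower semicontinuous envelope, while keeping the sublevel sets of $f$.

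\begin{Definition}
The \emph{lower adjusted sublevel set} of $f$ at $x$ is
$$L(x)=\{y\in S_\ell:d_\ell(y)\le d_\ell(x)\},\qquad\mbox{where }\ell=\lf(x).$$
\end{Definition}

If $f$ is lower semicontinuous at $x$, then $L(x)=S^a_f(x)$. Otherwise $L(x)\subseteq S^<_{f(x)}$. In both cases $N^a(x)\subseteq N(L(x),x)$. The set $L(x)$ is convex when $f$ is quasiconvex.

Our first lemma extracts geometric information from the existence of a submap. It is in the spirit of the link between pointed normal cones and epi-Lipschitzian sets \cite{Ro79}, and of the maximality results for generalized monotone operators in \cite{AuEb13,BiHaPi22,Ha03}.

\begin{Lemma}\label{le:nec}
Let $T:D\rightrightarrows B^*$ be a cusco with $T(x)\subseteq N^a(x)\setminus\{0\}$ for all $x\in D$. Then, for all $x\in D$,
$$\inte L(x)\ne\emptyset\qquad\mbox{and}\qquad\cone T(x)=N^a(x)=N(L(x),x).$$
\end{Lemma}
{\bf Proof.}
Fix $x\in D$, and put $\ell=\lf(x)$ and $\tau(u)=\max_{x^*\in T(x)}\langle x^*,u\rangle$. Separating $0$ from $T(x)$, we see that $\tau$ takes negative values. Let $u$ be any vector with $\tau(u)<0$. We claim that
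\begin{equation}\label{eq:descent}
x+tu\in\inte L(x)\qquad\mbox{for all small }t>0.
\end{equation}
By upper semicontinuity, there are $c>0$ and an open neighbourhood $U$ of $x$ in $X$ such that $\langle y^*,u\rangle<-c$ whenever $y\in U\cap D$ and $y^*\in T(y)$. Since $\|y^*\|_*\le1$, each of these functionals is negative on the open set
$$W=\{w\in X:\|w-tu\|<ct\mbox{ for some }t>0\}.$$
The open set $O=U\cap(x+W)$ contains $x+tu$ for small $t>0$, so it suffices to prove that $O\subseteq L(x)$.

Take $y\in O$. Then $y-W$ is an open neighbourhood of $x$, and
\begin{equation}\label{eq:order}
y\in S^a_f(z),\qquad\forall z\in y-W.
\end{equation}
Indeed, this is clear if $y\in\argmin f$. If $y\in D$, any $y^*\in T(y)$ satisfies $\langle y^*,z-y\rangle>0$, so $z\notin S^a_f(y)$ and (\ref{eq:total}) applies.

By (\ref{eq:order}), $f(y)\le f(z)$ for all $z$ near $x$, and thus $f(y)\le\ell$. This proves $O\subseteq S_\ell$. If $f(y)<\ell$, then $d_\ell(y)=0$ and $y\in L(x)$. Suppose that $f(y)=\ell$. For small $t>0$ the point $z_t=x+tu$ lies in both $O$ and $y-W$. Hence $f(z_t)\le\ell$ and $y\in S^a_f(z_t)$, which gives $f(z_t)=\ell$ and $d_\ell(y)\le d_\ell(z_t)$. Letting $t\to0$ we obtain $y\in L(x)$, and (\ref{eq:descent}) is proved.

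Now let $x^*\in N(L(x),x)$. By (\ref{eq:descent}), $x^*$ is nonpositive on $\{\tau<0\}$. This set is nonempty and $\tau$ is sublinear, so it is dense in $\{\tau\le0\}$, which is the polar of the closed convex cone $\cone T(x)$. The bipolar theorem gives $x^*\in\cone T(x)$. Therefore
$$N(L(x),x)\subseteq\cone T(x)\subseteq N^a(x)\subseteq N(L(x),x)$$
and the proof is complete.\hfill$\Box$

\medskip
The second lemma goes in the opposite direction. The estimate in (ii) extends the one in \cite[Lemma 3.6]{AuHa05}, which is also the starting point of \cite{CaGi24}.

\begin{Lemma}\label{le:suf}
Let $f$ be quasiconvex and assume one of the following:
\begin{itemize}
\item[$(\alpha)$] $S_{\lf(z)}$ is solid for all $z\in D$;
\item[$(\beta)$] $f$ is lower semicontinuous and $S_{f(z)}$ is thick for all $z\in D$.
\end{itemize}
Then every $x\in D$ has these properties.
\begin{itemize}
\item[(i)] If a net $(x_\gamma,x^*_\gamma)$ with $x^*_\gamma\in N^a(x_\gamma)\cap B^*$ converges to $(x,x^*)$, then $x^*\in N(L(x),x)$.
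\item[(ii)] There is a nonempty compact set $R\subseteq X$, a singleton in case $(\alpha)$, such that $\|z^*\|_*\le\sigma_R(z^*)$ for all $z$ near $x$ and all $z^*\in N^a(z)$.
\item[(iii)] $N(L(x),x)\ne\{0\}$.
\end{itemize}
\end{Lemma}
{\bf Proof.}
Put $\ell=\lf(x)$ and $\rho=d_\ell(x)$. We first construct convex sets $Z_1\subseteq Z_2\subseteq\dots\subseteq L(x)$ such that:
\begin{itemize}
\item their union is dense in $L(x)$ and does not contain $x$;
\item for each $n$, the inclusion $Z_n\subseteq S^a_f(z)$ holds for all $z$ near $x$;
\item they are solid in case $(\alpha)$, and closed and thick in case $(\beta)$.
\end{itemize}

\emph{Case $\rho=0$.} There are points $p_k\to x$ with $f(p_k)<\ell$, and the definition of $\ell$ forces $f(p_k)\to\ell$. So one of them, say $p$, satisfies $f(p_1)<f(p)<\ell$, and in particular $p\in D$. Choose real numbers $f(p)=\lambda_1<\lambda_2<\dots$ tending to $\ell$, and let $Z_n=S_{\lambda_n}$. These sets contain $S_{\lf(p)}$, which yields the third property. Their union is $S^<_\ell$, which misses $x$, and $S^<_\ell\subseteq L(x)\subseteq\cl S^<_\ell$. For $z$ near $x$ we have $f(z)>\lambda_n$, hence $Z_n\subseteq S^a_f(z)$.

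\emph{Case $0<\rho<+\infty$.} Let
$$Z_n=\Big\{y\in S_\ell:d_\ell(y)\le\frac{n}{n+1}\,\rho\Big\}.$$
These sets miss $x$ and are closed in case $(\beta)$. Fix $y_0\in S^<_\ell$. For $y\in S_\ell$ and $s\in(0,1)$, convexity gives
\begin{equation}\label{eq:homothety}
(1-s)y_0+sy\in S_\ell,\qquad d_\ell((1-s)y_0+sy)\le s\,d_\ell(y).
\end{equation}
Thus $\bigcup_nZ_n$ is dense in $L(x)$. If $\|z-x\|\le\rho/(n+1)$, then $d_\ell(z)\ge n\rho/(n+1)>0$, so $f(z)\ge\ell$. Whether $f(z)>\ell$ or $f(z)=\ell$, we get $Z_n\subseteq S^a_f(z)$.

By assumption, $S_\ell+Q$ contains a ball for some compact convex $Q$, with $Q=\{0\}$ in case $(\alpha)$. Since $Q$ is bounded, this ball lies in $Z+Q$ for a bounded set $Z\subseteq S_\ell$. By (\ref{eq:homothety}), $(1-s)y_0+sZ\subseteq Z_1$ for small $s>0$. Hence $Z_1+sQ$ contains a ball, and the third property follows.

\emph{Case $\rho=+\infty$.} Here $S^<_\ell=\emptyset\ne S_\ell$, so $L(x)=S_\ell=\argmin f$. The constant sequence $Z_n=S_\ell$ has the required properties.

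We can now prove (i). If $y\in Z_n$, then eventually $\langle x^*_\gamma,y-x_\gamma\rangle\le0$, and in the limit $\langle x^*,y-x\rangle\le0$. By density this holds for all $y\in L(x)$.

For (ii), choose $a\in X$, $\varepsilon>0$ and a compact set $Q$, equal to $\{0\}$ in case $(\alpha)$, such that $a+2\varepsilon B\subseteq Z_1+Q$. For $z\in x+\varepsilon B$ and $z^*\in N(Z_1,z)$ we have
$$2\varepsilon\|z^*\|_*\le\langle z^*,z-a\rangle+\sigma_Q(z^*)\le\langle z^*,x-a\rangle+\sigma_Q(z^*)+\varepsilon\|z^*\|_*.$$
With $R=\varepsilon^{-1}(x-a+Q)$, this reads
\begin{equation}\label{eq:estimate}
\|z^*\|_*\le\sigma_R(z^*),\qquad\forall z\in x+\varepsilon B,\ z^*\in N(Z_1,z).
\end{equation}
Since $N^a(z)\subseteq N(Z_1,z)$ for $z$ near $x$, (ii) follows.

Finally, each $Z_n$ is solid or closed and misses $x$, so separation provides a unit vector $x^*_n\in N(Z_n,x)\subseteq N(Z_1,x)$. By (\ref{eq:estimate}), $\sigma_R(x^*_n)\ge1$. A cluster point $x^*\in B^*$ of this sequence satisfies $\sigma_R(x^*)\ge1$, so $x^*\ne0$. It belongs to every $N(Z_n,x)$, hence to $N(L(x),x)$. This proves (iii).\hfill$\Box$

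\begin{Theorem}\label{th:main}
Let $X$ be a normed space and let $f:X\to\R\cup\{+\infty\}$ be quasiconvex. The following statements are equivalent.
\begin{itemize}
\item[(a)] Every $x\in D$ satisfies
\begin{gather}
\inte S_{\lf(x)}\ne\emptyset,\tag{H1}\\
S^a_f(x)\subseteq x+\cl\cone(L(x)-x).\tag{H2}
\end{gather}
\item[(b)] There is a locally Lipschitz map $v:D\to X$ such that
\begin{equation}\label{eq:section}
A(x)=\{x^*\in N^a(x):\langle x^*,v(x)\rangle=1\}
\end{equation}
defines a minimal cusco $A:D\rightrightarrows B^*$, and $A(x)$ is a compact base of $N^a(x)$ for all $x\in D$.
\item[(c)] There is a cusco $A:D\rightrightarrows B^*$ such that $A(x)$ is a compact base of $N^a(x)$ for all $x\in D$.
\item[(d)] There is a cusco $T:D\rightrightarrows B^*$ such that $T(x)\subseteq N^a(x)\setminus\{0\}$ for all $x\in D$.
\end{itemize}
Moreover, for every $T$ as in (d), $T(x)$ is a compact base of $N^a(x)$ for all $x\in D$.
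\end{Theorem}
{\bf Proof.}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are trivial, and the last assertion is contained in Lemma \ref{le:nec}.

(d)$\Rightarrow$(a). Lemma \ref{le:nec} and the inclusion $L(x)\subseteq S_{\lf(x)}$ give (H1). The lemma also shows that $S^a_f(x)-x$ and the nonempty convex set $L(x)-x$ have the same polar cone. Hence (H2) follows from the bipolar theorem.

(a)$\Rightarrow$(b). By (H2), $N^a(x)=N(L(x),x)$ for all $x\in D$. By (H1), case $(\alpha)$ of Lemma \ref{le:suf} applies. Thus $N^a(x)\ne\{0\}$ on $D$, and the map $x\mapsto N^a(x)\cap B^*$ has closed graph in $D\times B^*$.

The metric space $D$ is paracompact. So part (ii) of that lemma yields a locally finite cover $\{U_i\}_{i\in I}$ of $D$ by relatively open sets, and vectors $v_i\in X$, such that
$$\|x^*\|_*\le\langle x^*,v_i\rangle,\qquad\forall x\in U_i,\ x^*\in N^a(x).$$
As in \cite{CaGi24} we use a partition of unity, but we average the vectors $v_i$ instead of the local bases. For $x\in D$, put
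$$g_i(x)=\min\{1,\dist(x,D\setminus U_i)\},\qquad v(x)=\frac{\sum_ig_i(x)v_i}{\sum_ig_i(x)}.$$
Each $g_i$ is Lipschitz and is positive exactly on $U_i$. Therefore $v$ is locally Lipschitz and
\begin{equation}\label{eq:field}
\|x^*\|_*\le\langle x^*,v(x)\rangle,\qquad\forall x\in D,\ x^*\in N^a(x).
\end{equation}
It follows that the convex set $A(x)$ in (\ref{eq:section}) is nonempty, lies in $B^*\setminus\{0\}$, and meets each ray of $N^a(x)$ exactly once. The graph of $A$ is the intersection of the graph of $N^a\cap B^*$ with the closed set $\{(x,x^*)\in D\times B^*:\langle x^*,v(x)\rangle=1\}$. So $A$ is a cusco whose values are compact bases.

It remains to prove minimality. Let $T$ be a cusco on $D$ whose graph lies in that of $A$. By Lemma \ref{le:nec}, $T(x)$ meets every ray of $N^a(x)$. Since $A(x)$ meets each ray only once, $T(x)=A(x)$.\hfill$\Box$

\medskip
Condition (H2) holds automatically wherever $f$ is lower semicontinuous. For lower semicontinuous functions even quasiconvexity is necessary; see \cite{AuDa00} for related characterizations by normal cones.

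\begin{Corollary}\label{cor:lsc}
Let $f$ be any lower semicontinuous function on a normed space. Statement (c) holds if and only if $f$ is quasiconvex and $\inte S_{f(x)}\ne\emptyset$ for all $x\in D$.
\end{Corollary}
{\bf Proof.}
By Theorem \ref{th:main}, we only have to show that (c) implies quasiconvexity. Suppose that $x$ lies on a segment $[y,z]$ and $f(x)>\max\{f(y),f(z)\}$. Then $x\in D$, and there is $u\in X$ such that $\langle\cdot,u\rangle<0$ on $A(x)$. For small $t>0$, the point $x_t=x+tu$ still satisfies $f(x_t)>\max\{f(y),f(z)\}$, and any $x^*_t\in A(x_t)$ satisfies $\langle x^*_t,u\rangle<0$. Thus $\langle x^*_t,x-x_t\rangle>0$. But $y,z\in S^a_f(x_t)$, so $\langle x^*_t,\cdot-x_t\rangle\le0$ on $[y,z]$, a contradiction.\hfill$\Box$

\begin{Remark}
Theorem \ref{th:CG} follows from Corollary \ref{cor:lsc}, since $S_\lambda\subseteq S_{f(x)}$ for $\lambda<f(x)$. For lower semicontinuous $f$, the two interiority assumptions can differ only when $f$ attains its minimum over $D$, as $\lceil\|x\|\rceil$ does. In that class the main gains of Theorem \ref{th:main} are therefore the necessity and statement (b). Outside that class (H2) is decisive, as the next two examples show.
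\end{Remark}

\begin{Example}\label{ex:balls}
Let $e$ be a unit vector of a Hilbert space. Put $f(x)=\max\{1,\|x\|^2/\langle e,x\rangle\}$ if $\langle e,x\rangle>0$, and $f(x)=+\infty$ otherwise. For $1\le\lambda<+\infty$, the set $S_\lambda$ is the ball $\frac\lambda2(e+B)$ with the origin removed. So $f$ is quasiconvex, satisfies (H1), and is lower semicontinuous except at $0$. There we have $L(0)=S_1$ and
$$S^a_f(0)=\{y:\langle e,y\rangle\ge0\}=\cl\cone S_1.$$
Hence (a) holds, although $f(0)=+\infty$ and $\lf(0)=1$.
\end{Example}

\begin{Example}
On $\R^2$, let $f=0$ on the open negative quadrant, $f=1$ on the rest of $\{x_1+x_2<0\}$, and $f=2$ elsewhere. This function meets all the assumptions of Theorem \ref{th:CG} except lower semicontinuity, and it satisfies (H1). However, $L(0)$ is the quadrant while $S^a_f(0)$ is a half-plane. So (H2) fails, and with it (d).
\end{Example}

Theorem \ref{th:main} has two further consequences. The first recovers $N^a$ from one normal at each point of a dense set. A formula of this type was proved in \cite{BoCr90} for ordinary sublevel sets, under a pseudoconvexity-type condition. The second is the classical slicing argument for minimal maps \cite{Ph93}; see \cite{AuEb13,Ha03} for generic single-directionality of generalized monotone operators.

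\begin{Corollary}
Let $f$ be quasiconvex and satisfy (a).
\begin{itemize}
\item[(i)] Let $E$ be dense in $D$ and choose a unit vector $s(z)\in N^a(z)$ for each $z\in E$. Let $\Gamma$ be the map whose graph is the closure of the graph of $s$ in $D\times B^*$. Then $\clco\Gamma$ is a cusco and $\clco\Gamma(x)$ is a compact base of $N^a(x)$ for all $x\in D$.
\item[(ii)] If $X$ is an Asplund space, the map $A$ in (b) is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ subset of $D$.
\end{itemize}
\end{Corollary}
{\bf Proof.}
(i) The values of $\Gamma$ are nonempty by compactness of $B^*$, so $\clco\Gamma$ is a cusco. The map
$$M(x)=\{x^*\in N^a(x)\cap B^*:\langle x^*,v(x)\rangle\ge1\}$$
has closed graph and convex values, and $s(z)\in M(z)$ by (\ref{eq:field}). Hence $\clco\Gamma(x)\subseteq M(x)\subseteq N^a(x)\setminus\{0\}$, and the last assertion of Theorem \ref{th:main} applies.

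(ii) If $x\in D$ and $x^*\in A(x)$, the open half-space $\{y:\langle x^*,y-x\rangle>0\}$ lies in $D$. So $\inte D$ is dense in $D$. Let $U\subseteq\inte D$ be nonempty and open, and let $n\ge1$. Nonempty bounded subsets of the dual of an Asplund space have weak$^*$ slices of arbitrarily small norm diameter \cite[Theorem 2.32]{Ph93}. Thus there is a weak$^*$ open half-space $H$ such that $A(U)\cap H$ is nonempty and has diameter less than $1/n$.

Some $z\in U$ satisfies $A(z)\subseteq H$, since otherwise removing $U\times H$ from the graph of $A$ would leave a smaller cusco. By upper semicontinuity, $A(V)\subseteq H$ for some nonempty open $V\subseteq U$. Consequently the union $O_n$ of all open sets $V\subseteq\inte D$ with $\operatorname{diam}A(V)<1/n$ is dense in $\inte D$. By Baire's theorem, $\bigcap_nO_n$ is the required set.\hfill$\Box$

\medskip
By Theorem \ref{th:main}, interior points cannot be avoided as long as the base is convex. The normalized operator of \cite{AuCo13} is not convex-valued, and the next theorem says exactly when it has an infinite dimensional counterpart. The necessity proof uses the idea, known from the theory of compactly epi-Lipschitzian sets \cite{BoLuMo00}, that thickness can be detected on normal cones.

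\begin{Theorem}\label{th:thick}
Let $X$ be a Banach space and let $f$ be quasiconvex and lower semicontinuous. There is an usco $G:D\rightrightarrows B^*$ such that
$$0\notin G(x)\quad\mbox{and}\quad\cone G(x)=N^a(x),\qquad\forall x\in D,$$
if and only if $S_{f(x)}$ is thick for all $x\in D$.
\end{Theorem}
{\bf Proof.}
Assume thickness. Case $(\beta)$ of Lemma \ref{le:suf} applies, with $L(x)=S^a_f(x)$. Let the graph of $G$ be the closure in $D\times B^*$ of
$$\{(z,z^*):z\in D,\ z^*\in N^a(z),\ \|z^*\|_*=1\}.$$
By (iii) the values of $G$ are nonempty, so $G$ is an usco. By (i), $G(x)\subseteq N^a(x)$, and therefore $\cone G(x)=N^a(x)$. By (ii) and the continuity of $\sigma_R$ on $B^*$, we have $\sigma_R\ge1$ on $G(x)$. Hence $0\notin G(x)$.

Conversely, let $G$ be given. Fix $x\in D$ and put $Z=S_{f(x)}$. The compact set $G(x)$ is covered by finitely many open half-spaces $\{x^*:\langle x^*,q_j\rangle>1\}$. Let $Q$ be the convex hull of $0$ and the points $q_j$. The set $D$ is open, because $f$ is lower semicontinuous. So there is $r>0$ such that $x+rB\subseteq D$ and the same half-spaces cover $G(z)$ for all $z\in x+rB$. Since $G(z)\subseteq B^*$, homogeneity gives
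\begin{equation}\label{eq:polytope}
\|z^*\|_*\le\sigma_Q(z^*),\qquad\forall z\in x+rB,\ z^*\in N^a(z).
\end{equation}
Choose $t\in(0,r/2)$ with $tQ\subseteq\frac r2B$. The set $Z+tQ$ is closed and convex, and it contains $x$. Suppose that $x$ is on its boundary. By the Bishop--Phelps theorem \cite[Theorem 3.18]{Ph93}, the support points of a closed convex subset of a Banach space are dense in its boundary. So there are $z\in Z$, $q\in Q$ and a unit vector $z^*$ such that $\|z+tq-x\|<t$ and $z^*$ attains its maximum over $Z+tQ$ at $z+tq$.

Then $\|z-x\|<r$, $\langle z^*,q\rangle=\sigma_Q(z^*)$ and $z^*\in N(Z,z)$. Since $S^a_f(z)\subseteq Z$, we have $z^*\in N^a(z)$, and (\ref{eq:polytope}) gives $\langle z^*,q\rangle\ge1$. As $x\in Z$, we reach the contradiction
$$t>\langle z^*,z+tq-x\rangle=\langle z^*,z-x\rangle+t\langle z^*,q\rangle\ge t.$$
Thus $x\in\inte(Z+tQ)$, and $Z$ is thick.\hfill$\Box$

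\medskip
In finite dimension every nonempty convex set is thick, so Theorem \ref{th:thick} needs no assumption on the sublevel sets there. In infinite dimension the condition is a real restriction, even when each cone $N^a(x)$ has a compact base.

\begin{Example}
Let $X=\ell_2$, and let $f(x)=\|x\|$ on a closed convex set $Z\ni0$ and $f=+\infty$ outside it. If $Z$ is a hyperplane, the sets $S_{f(x)}$ with $x\in Z\setminus\{0\}$ are thick but not solid. So the usco of Theorem \ref{th:thick} exists, while (d) fails.

Now let $Z=\{x:\sum_nn^2x_n^2\le1\}$. This set is compact, hence not thick, and neither map exists. Yet $N^a(x)$ has a compact base for every $x\ne0$. For $x\notin Z$ it is the ray spanned by $x-p$, where $p$ is the projection of $x$ onto $Z$. For $x\in Z\setminus\{0\}$ we have $S^a_f(x)=Z\cap\|x\|B$, and the sum rule gives $N^a(x)=N(Z,x)+\cone\{x\}$. Here $N(Z,x)$ is either $\{0\}$ or the ray spanned by $(n^2x_n)_n$, so a point or a segment is a base.
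\end{Example}

\section{An application}

In this section $X$ is a Banach space, $C\subseteq X$ is nonempty and convex, and $K:C\rightrightarrows C$. We write $\fix K=\{x\in C:x\in K(x)\}$. The quasioptimization problem for $f:X\to\R\cup\{+\infty\}$ asks for a point $x\in\fix K$ that minimizes $f$ over $K(x)$. Following \cite{AuCo13,CaGi24}, we reduce it to a quasivariational inequality.

Let ${\mathcal D}(X)$ be the family of convex sets $Z$ that contain every point of $\cl Z$ lying in no proper closed face of $\cl Z$. It includes all closed convex sets. We use the following existence result.

\begin{Theorem}[Theorem 5 in \cite{CaGi24}]\label{th:GQVI}
Suppose that $K$ is lower semicontinuous with nonempty values in ${\mathcal D}(X)$, that $K(C)$ lies in a compact subset of $C$, and that $\fix K$ is closed. For every cusco $T:C\rightrightarrows B^*$ there are $x\in\fix K$ and $x^*\in T(x)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$.
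\end{Theorem}

\begin{Theorem}\label{th:QOP}
Let $K$ be as in Theorem \ref{th:GQVI}. Let $f$ be quasiconvex, satisfy (H1) and (H2) on $D$, and have the property
\begin{equation}\label{eq:mid}
f(y)<f(x)\quad\Longrightarrow\quad\tfrac12(x+y)\in\inte S^a_f(x).
\end{equation}
Then the quasioptimization problem is solvable.
\end{Theorem}
{\bf Proof.}
The set $F=\fix K$ is compact, and it is nonempty by Theorem \ref{th:GQVI} with $T\equiv\{0\}$. Any point of $F\cap\argmin f$ is a solution, so we may assume $F\subseteq D$.

Let $A$ be given by Theorem \ref{th:main}. For $x\in C$, let $\Pi(x)$ be the set of points of $F$ nearest to $x$. Since $F$ is compact, the map $x\mapsto A(\Pi(x))$ has nonempty values and closed graph in $C\times B^*$. Hence $T(x)=\clco A(\Pi(x))$ is a cusco on $C$, and it agrees with $A$ on $F$.

Theorem \ref{th:GQVI} provides $x\in F$ and $x^*\in N^a(x)\setminus\{0\}$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$. On the other hand, $\langle x^*,\cdot-x\rangle$ is negative on $\inte S^a_f(x)$. By (\ref{eq:mid}), no $y\in K(x)$ can satisfy $f(y)<f(x)$.\hfill$\Box$

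\medskip
Property (\ref{eq:mid}) holds if $f$ is quasiconvex and upper semicontinuous, because then $y\in\inte S^a_f(x)$. It also holds if the adjusted sublevel sets are strictly convex. Thus, for objectives defined on $X$, Theorem \ref{th:QOP} contains \cite[Theorem 6]{CaGi24}, where $f$ is continuous. It also covers the function of Example \ref{ex:balls}, which is not lower semicontinuous and whose set of minimizers is not closed.

\end{document}
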